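# Localization of solutions and worst-case error of arbitrary selections for contractive set-valued quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a generalized extended nonlinear quasi-variational inequality in a Hilbert space. Its set-valued operator $T$ is Hausdorff-Lipschitz with closed bounded values, and the usual contraction constant $k$ is less than one. We ask where the Ishikawa-type projection algorithm goes when its selections from $T$ are arbitrary. We prove that every point of the graph of $T$ satisfies the Lipschitz estimate, up to a factor $1+\varepsilon$, with respect to some solution. Consequently, the iterates approach an explicit convex set determined by $k$ and the solution set alone. They converge for all selections if and only if the solution is unique.

If the solutions lie in a ball of radius $r$, the limiting distance of the iterates from its centre is at most $Cr$. In dimension at least two, we find the best $C$ for any prescribed upper bounds on the step sizes. It is $1/\sqrt{1-k^2}$ for vanishing steps and $(1+k)/(1-k)$ for unrestricted ones. For contractions, the underlying localization property characterizes Hilbert spaces among uniformly convex spaces.

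**MSC:** 47J20; 47H04; 47H10; 65K15

**Keywords:** quasi-variational inequality; set-valued contraction; Ishikawa iteration; arbitrary selection; Kirszbraun extension

## 1 Introduction

Projection methods turn a variational inequality into a fixed point problem, which is then solved by iteration. This approach covers the extended general inequalities of Noor [2], their versions with moving constraints [3], and inequalities with set-valued operators [4]. Thakur and Postolache [1] combined these features and proposed an algorithm of Ishikawa type [6] for the resulting problem.

For a set-valued operator, every step requires a selection. Nadler's method [5] takes it close to the previous one. Convergence theorems for Ishikawa iterations commonly assume in addition that each fixed point is the only element of its image; see, *e.g.*, Song and Wang [7]. Algorithm 2 of [1] has neither restriction, and [1, Theorem 4.1] asserts that it converges to a solution. The proof fixes a solution $(x^*,w^*)$ and uses the estimate

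$$\|u-w^*\|\le(1+\varepsilon)\zeta\|y-x^*\| \tag{1.1}$$

for an arbitrary $u\in T(y)$, where $\zeta$ is the Lipschitz constant of $T$. Hausdorff-Lipschitz continuity gives (1.1) only for some $u\in T(y)$, and Example 4.1 below shows that the assertion fails. This raises a question: *does the solution set alone control the error of the algorithm, however large the values of $T$ are and however badly the selections are made?*

The closest earlier results concern the location of fixed points. Saint Raymond [8] showed that a fixed point of a convex-valued contraction of a Hilbert space can be unique only if it is the sole element of its image. Beyn and Rieger [9] and Rieger and Weth [10] located a solution of a one-sided Lipschitz inclusion in an explicit ball, assuming convex values and either finite dimension or a weak continuity condition. Dorothy *et al.* [11] proved that a faster pursuer can capture an evader arbitrarily near the initial Apollonius disc. Their theorem is a continuous-time counterpart of the case $J=-I$ of our Theorem 3.1.

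We answer the question affirmatively under the contraction condition of [1]. The key fact is that (1.1) holds for every $u\in T(y)$ once the solution is allowed to depend on $(y,u)$. This identifies the largest operator with a prescribed set of solution pairs (Theorem 3.2). It also gives optimal worst-case descriptions of the iterates (Theorems 4.1 and 4.2), which are our main results on the algorithm. Neither convexity nor compactness of the values of $T$ is required.

## 2 Preliminaries

Let $\mathcal H\ne\{0\}$ be a real Hilbert space. We write $B(c,r)$ for a closed ball, $CB(\mathcal H)$ for the family of nonempty closed bounded sets, and $\widehat H$ for the Hausdorff metric. Let $A,g,h:\mathcal H\to\mathcal H$, $T:\mathcal H\to CB(\mathcal H)$ and $\rho>0$ be given. For each $x$, let $K(x)$ be a nonempty closed convex set, with metric projection $P_{K(x)}$.

The problem introduced in [1] is to find $x^*\in\mathcal H$ and $w^*\in T(x^*)$ with $g(x^*)\in K(x^*)$ and

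$$\langle\rho(Ax^*+w^*)+g(x^*)-h(x^*),\,h(y)-g(x^*)\rangle\ge0\quad\text{whenever }h(y)\in K(x^*). \tag{2.1}$$

We denote the set of solution pairs $(x^*,w^*)$ by $\Sigma$, the set of their first components by $S$, and the set of their second components by $W$. We call $S$ the *solution set*.

Three special cases should be noted.

1. For $T=0$, (2.1) is the problem of [3].
2. For $g=h=I$ and constant $K$, it is the problem of [4].
3. For $A=g=h=I$, $K\equiv\mathcal H$, $\rho=1$ and $T=-F$, it is the fixed point problem $x\in F(x)$.

The following assumption is in force throughout.

**Assumption 2.1** The mappings $I-g$, $I-h$ and $I-\rho A$ are Lipschitz with constants $\theta_g,\theta_h,\theta_A\ge0$. There are $\vartheta\ge0$ and $\zeta>0$ such that

$$\|P_{K(x)}z-P_{K(y)}z\|\le\vartheta\|x-y\|,\qquad \widehat H(T(x),T(y))\le\zeta\|x-y\|$$

for all $x,y,z$, and

$$k:=\theta_g+\theta_h+\theta_A+\vartheta+\rho\zeta<1.$$

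The cocoercivity and parameter conditions of [1, Theorem 3.1] serve to obtain these inequalities; see [1, (3.5)–(3.9)]. In special case 3, the assumption says that $F$ is a contraction with constant $k=\zeta$.

Put $\sigma=\theta_h+\theta_A+\vartheta$ and

$$\Phi(x,y,u)=x-g(x)+P_{K(y)}\big(h(y)-\rho(Ay+u)\big).$$

Since projections are nonexpansive and $h-\rho A=(h-I)+(I-\rho A)$,

$$\|\Phi(x,y,u)-\Phi(x',y',u')\|\le\theta_g\|x-x'\|+\sigma\|y-y'\|+\rho\|u-u'\|. \tag{2.2}$$

We need two classical results.

**Lemma 2.1** [5, 12] *If $G:\mathcal H\to CB(\mathcal H)$ is $\widehat H$-Lipschitz with constant $q<1$, then its fixed point set $\operatorname{Fix}G$ is nonempty and closed, and*

$$d(v,\operatorname{Fix}G)\le\frac{d(v,G(v))}{1-q}\quad\text{for all }v\in\mathcal H.$$

**Lemma 2.2** [13, 14] *A Lipschitz mapping from a subset of $\mathcal H$ into $\mathcal H$ extends to $\mathcal H$ with the same Lipschitz constant.*

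## 3 Existence results

We begin by expressing the problem in terms of $w$ alone.

**Lemma 3.1** *For each $w\in\mathcal H$, the equation $x=\Phi(x,x,w)$ has a unique solution $J(w)$. The mapping $J$ does not depend on $T$ and is Lipschitz with a constant $\ell$ satisfying $\zeta\ell<1$. Moreover,*

$$W=\operatorname{Fix}(T\circ J),\qquad\Sigma=\{(J(w),w):w\in W\}.$$

*The set $W$ is nonempty, closed and bounded, and $S$ is bounded.*

*Proof* By (2.2) and Banach's theorem, $J$ exists and is Lipschitz with constant $\ell=\rho/(1-\theta_g-\sigma)$. The inequality $k<1$ gives $\zeta\ell<1$.

Since $\theta_h<1$, the mapping $h$ is onto. Hence (2.1) is tested on all of $K(x^*)$, and it is equivalent to $x^*=\Phi(x^*,x^*,w^*)$, as in [1, Lemma 3.1]. This proves the two formulas.

By Lemma 2.1, $W$ is nonempty and closed. For $w,w_0\in W$ we have

$$\|w-w_0\|\le\operatorname{diam}T(J(w_0))+\zeta\ell\|w-w_0\|.$$

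Thus $W$ and $S=J(W)$ are bounded. □

**Theorem 3.1** *Under Assumption 2.1, for every $y\in\mathcal H$, $u\in T(y)$ and $\varepsilon>0$, there is $(x^*,w^*)\in\Sigma$ such that*

$$\|u-w^*\|\le(1+\varepsilon)\zeta\|y-x^*\|.$$

*Proof* We may decrease $\varepsilon$ so that $L:=1/((1+\varepsilon)\zeta)\ge\ell$. Suppose that the conclusion fails. Then

$$\|y-J(w)\|<L\|u-w\|\quad\text{for all }w\in W.$$

In particular $u\notin W$, and the mapping that equals $J$ on $W$ and sends $u$ to $y$ is $L$-Lipschitz. By Lemma 2.2 it has an $L$-Lipschitz extension $J_0$ to $\mathcal H$. Since $J_0=J$ on $W$,

$$\|J_0(v)-J(v)\|\le2L\,d(v,W)\quad\text{for all }v\in\mathcal H. \tag{3.1}$$

Put $q=\zeta L<1$, choose an integer $N>2q/(1-q)$, and define

$$G_i=T\circ\Big(\big(1-\tfrac iN\big)J_0+\tfrac iNJ\Big),\qquad i=0,\dots,N.$$

Each $G_i$ is a contraction with constant $q$. We show by induction that each has a fixed point outside $W$.

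For $i=0$ this holds because $u\in T(y)=G_0(u)$. Let $i<N$ and $v\in\operatorname{Fix}G_i\setminus W$. Since $W$ is closed, $d(v,W)>0$. Lemma 2.1 and (3.1) give

$$d(v,\operatorname{Fix}G_{i+1})\le\frac{\widehat H(G_i(v),G_{i+1}(v))}{1-q}\le\frac{2q}{N(1-q)}\,d(v,W)<d(v,W).$$

Hence $G_{i+1}$ also has a fixed point outside $W$. For $i=N$ this contradicts $\operatorname{Fix}G_N=W$. □

For $V\in CB(\mathcal H)$, define

$$T_V(x)=\overline{\bigcup_{v\in V}B\big(v,\zeta\|x-J(v)\|\big)}.$$

**Theorem 3.2** *Fix $A,g,h,K,\rho$ and $\zeta$ as in Assumption 2.1, and let $V\in CB(\mathcal H)$.*

(i) *The operator $T_V:\mathcal H\to CB(\mathcal H)$ is $\widehat H$-Lipschitz with constant $\zeta$, and for this operator $W=V$.*

(ii) *An operator $T:\mathcal H\to CB(\mathcal H)$ that is $\widehat H$-Lipschitz with constant $\zeta$ has $W\subset V$ if and only if $T(x)\subset T_V(x)$ for all $x$.*

*Proof* The values of $T_V$ are bounded. The balls defining them have fixed centres and $\zeta$-Lipschitz radii, which gives the Lipschitz property.

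Clearly $v\in T_V(J(v))$ for $v\in V$. Conversely, if $w\in T_V(J(w))$, there are $v_j\in V$ with

$$\|w-v_j\|\le\zeta\ell\|w-v_j\|+o(1).$$

Then $v_j\to w$, so $w\in V$. This proves (i) and the sufficiency in (ii).

If $W\subset V$ and $u\in T(y)$, Theorem 3.1 gives

$$d(u,T_V(y))\le\varepsilon\zeta\sup_{s\in S}\|y-s\|$$

for every $\varepsilon>0$. Hence $u\in T_V(y)$. □

In special case 3 we have $J=-I$. Thus, for every $S\in CB(\mathcal H)$, the *largest* $k$-contraction from $\mathcal H$ into $CB(\mathcal H)$ with fixed point set $S$ is

$$F_S(x)=\overline{\bigcup_{s\in S}B(s,k\|x-s\|)}. \tag{3.2}$$

The next result shows that Theorem 3.1 depends on the inner product.

**Theorem 3.3** *Let $X$ be a uniformly convex real Banach space. Suppose that, whenever $0<k<k'<1$, $F:X\to CB(X)$ is a $k$-contraction and $u\in F(y)$, some fixed point $s$ of $F$ satisfies $\|u-s\|\le k'\|y-s\|$. Then $X$ is a Hilbert space.*

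*Proof* Fix $u\ne y$ and $k\in(0,1)$, and put $\psi(s)=\|u-s\|-k\|y-s\|$.

*Step 1.* Let $\psi(s_1),\psi(s_2)>0$ and $m\notin\{s_1,s_2\}$. The set

$$Z=\{z:k\|z-s_i\|<\|m-s_i\|,\ i=1,2\}$$

is open and contains $m$. We claim that

$$k\,d(y,Z)\le\|u-m\|. \tag{3.3}$$

Let $F_0(x)=\bigcup_iB(s_i,k\|x-s_i\|)$, so that $m\in F_0(x)$ exactly when $x\notin Z$. Define $F=F_0$ on $Z$, and $F(x)=F_0(x)\cup B(m,k\,d(x,Z))$ for $x\notin Z$.

To see that $F$ is a $k$-contraction, only the case $x\notin Z$, $x'\in Z$, $v\in B(m,k\,d(x,Z))$ needs attention. For $x''\in[x,x']\cap\partial Z$ we have

$$d(v,F(x'))\le\|v-m\|+d(m,F_0(x'))\le k\|x-x''\|+k\|x''-x'\|=k\|x-x'\|.$$

The added ball creates no fixed point, since $d(x,Z)\le\|x-m\|$ and $m\in Z$. Thus $\operatorname{Fix}F=\{s_1,s_2\}$. The hypothesis, with $k'$ close to $k$, gives $u\notin F(y)$, and (3.3) follows.

*Step 2.* We show that $\psi(p),\psi(p')<0$ implies $\psi\le0$ on $[p,p']$. Suppose that $\psi(s_2)>0$ at a point $s_2$ of this segment. After a small perturbation, we may assume $p\ne u$. Let $s_1$ be the first zero of $\psi$ on the way from $s_2$ to $p'$. Write $s_2=(1-t)p+ts_1$, where $0<t<1$, and put $m=(1-t)u+ts_1$. Then $m\notin\{s_1,s_2\}$, because $p\ne u$ and $\psi(u)<0$.

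Apply (3.3) with $s_1$ replaced by points that tend to $s_1$ and at which $\psi>0$. Since $\|u-s_1\|=k\|y-s_1\|$, we obtain points $z_j$ with $k\|z_j-s_2\|<\|m-s_2\|$ and

$$\limsup\|z_j-y\|\le t\|y-s_1\|,\qquad\limsup\|z_j-s_1\|\le(1-t)\|y-s_1\|.$$

Uniform convexity gives $z_j\to(1-t)y+ts_1$. Hence $k(1-t)\|y-p\|\le(1-t)\|u-p\|$, contrary to $\psi(p)<0$.

*Step 3.* Let $Q=\{s:\|u-s\|\le\|y-s\|\}$. Taking $k$ close to $1$ in Step 2, we see that $Q$ contains the segment joining any two points strictly nearer to $u$ than to $y$. Such points are dense in $Q$: by strict convexity, moving a point of $Q$ towards $u$ makes the inequality strict. Thus $Q$ is convex and, by symmetry, every bisector is convex.

Consequently, $\|x+v\|=\|x-v\|$ implies $\|x+tv\|=\|x-tv\|$ for $|t|\le1$. Interchanging $x$ and $v$ extends this to all real $t$. By a theorem of James [15], this homogeneity property implies that the norm comes from an inner product. □

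## 4 Iterative algorithm and convergence

The following scheme is [1, Algorithm 2].

**Algorithm 1** Let $x_0\in\mathcal H$ and $\alpha_n,\beta_n\in[0,1]$ with $\sum\alpha_n=\infty$. Compute

$$\begin{aligned}y_n&=(1-\beta_n)x_n+\beta_n\Phi(x_n,x_n,w_n),&&w_n\in T(x_n),\\x_{n+1}&=(1-\alpha_n)x_n+\alpha_n\Phi(x_n,y_n,u_n),&&u_n\in T(y_n).\end{aligned}$$

The selections are arbitrary. We call any resulting sequence $\{x_n\}$ a *run*. In special case 3, the two values of $\Phi$ are arbitrary points of $F(x_n)$ and $F(y_n)$.

**Example 4.1** In special case 3, take $\mathcal H=\mathbb R$ and $T(x)=x/2+[-3/2,3/2]$. These data satisfy the hypotheses of [1, Theorem 4.1], with the constant $\kappa$ there taken small and positive. We have $k=1/2$ and $S=[-1,1]$. For $\beta_n=1$ and any $\alpha_n$, the choices $x_n=w_n=3$ and $y_n=u_n=-3$ form a run. It stays at a point that is not a solution.

**Lemma 4.1** [16] *If $a_n\ge0$ and $a_{n+1}\le(1-c_n)a_n+b_n$, where $c_n\in[0,1]$, $\sum c_n=\infty$ and $b_n=o(c_n)$, then $a_n\to0$.*

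**Lemma 4.2** *For $x,y\in\mathcal H$, $u\in T(y)$ and $k'>k$, there is $s\in S$ with*

$$\|\Phi(x,y,u)-s\|\le\theta_g\|x-s\|+(k'-\theta_g)\|y-s\|.$$

*Proof* Take $(s,w^*)\in\Sigma$ from Theorem 3.1 with $\varepsilon=(k'-k)/(\rho\zeta)$. Then use $s=\Phi(s,s,w^*)$ and (2.2). □

For $s\in S$, let

$$R(s)=\sup\Big\{\sum_{j\ge0}k^j\|s_j-s_{j+1}\|:\ s_0=s,\ s_j\in S\Big\},$$

and put

$$M=\overline{\operatorname{co}}\bigcup_{s\in S}B(s,kR(s)).$$

The set $M$ depends only on $S$ and $k$.

**Theorem 4.1** (i) *Under Assumption 2.1, every run satisfies*

$$d(x_{n+1},M)\le\big(1-(1-k)\alpha_n\big)\,d(x_n,M).$$

*Hence $d(x_n,M)\to0$ and, for every $x^*\in S$,*

$$\limsup_{n\to\infty}\|x_n-x^*\|\le R(x^*)\le\frac{\operatorname{diam}S}{1-k}.$$

(ii) *Let $S\in CB(\mathcal H)$ and $k\in(0,1)$ be arbitrary. For the problem $x\in F_S(x)$, the set $M$ is the smallest closed convex set whose distance from every run tends to zero.*

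*Proof* (i) By definition, $\|s-s'\|+kR(s')\le R(s)$ for $s,s'\in S$. Thus $M\subset B(s,R(s))$, and

$$\|x-s\|\le R(s)+d(x,M)\quad\text{for all }x\in\mathcal H,\ s\in S. \tag{4.1}$$

For $u\in T(y)$, Lemma 4.2 gives $s\in S$ with

$$\|\Phi(x,y,u)-s\|\le kR(s)+\theta_g\,d(x,M)+(k-\theta_g)\,d(y,M)+(k'-k)\|y-s\|.$$

Now $B(s,kR(s))\subset M$ and $S$ is bounded. Letting $k'\downarrow k$, we get

$$d(\Phi(x,y,u),M)\le\theta_g\,d(x,M)+(k-\theta_g)\,d(y,M).$$

Since $d(\cdot,M)$ is convex, this yields first $d(y_n,M)\le d(x_n,M)$ and then the asserted recursion. The remaining statements follow from Lemma 4.1 and (4.1).

(ii) Take $\alpha_n=1$ and $\beta_n=0$, so that the runs are the sequences with $x_{n+1}\in F_S(x_n)$. Let $s_0,\dots,s_N\in S$. From any point, one step leads to $p_N=s_N$. For $j=N-1,\dots,1$, move to a point $p_j$ of

$$B(s_j,k\|p_{j+1}-s_j\|)\subset F_S(p_{j+1})$$

farthest from $s_{j-1}$. Then $\|p_j-s_{j-1}\|=\|s_j-s_{j-1}\|+k\|p_{j+1}-s_j\|$, and therefore

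$$\|p_1-s_0\|=\sum_{j<N}k^j\|s_j-s_{j+1}\|.$$

The next step can reach any point of $B(s_0,k\|p_1-s_0\|)$.

It follows that each $z$ with $z=s_0$ or $\|z-s_0\|<kR(s_0)$ can be reached from anywhere in finitely many steps. Some run therefore visits $z$ infinitely often. A closed convex set that attracts all runs contains all these points, and so contains $M$. □

We next determine the effect of the step sizes. For $z\in\mathbb C$ with $|z|<1$, put

$$m_a(z)=\frac{1-|1-a+az|}{a}\quad(0<a\le1),\qquad m_0(z)=1-\operatorname{Re}z.$$

This function is continuous in $(a,z)$ and satisfies $m_a(z)\ge1-|z|$. It is nonincreasing in $a$, because $|1-a+az|$ is convex in $a$. For $a,b\in[0,1]$, define

$$C(k,a,b)=\max\frac{|1-\lambda|+|\lambda|\,|1-\nu|}{m_a(\lambda\nu)}. \tag{4.2}$$

The maximum is over $\lambda,\eta\in\mathbb C$ with $|\lambda|,|\eta|\le k$ and $\beta\in[0,b]$, where $\nu=1-\beta+\beta\eta$. The function $C$ is continuous on $(0,1)\times[0,1]^2$.

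**Theorem 4.2** *Let Assumption 2.1 hold and let $S\subset B(c,r)$. If $\limsup\alpha_n\le a$ and $\limsup\beta_n\le b$, then every run satisfies*

$$\limsup_{n\to\infty}\|x_n-c\|\le C(k,a,b)\,r.$$

*If $\dim\mathcal H\ge2$, then for all $k\in(0,1)$ and $a,b\in[0,1]$, equality holds for some such run of the problem $x\in F_S(x)$ with $S=B(c,r)$.*

*Proof* We measure all points from $c$, and so take $c=0$. For small $\delta>0$, put

$$k'=k+\delta<1,\quad a'=\min(1,a+\delta),\quad b'=\min(1,b+\delta),\quad C'=C(k',a',b').$$

Take $n$ so large that $\alpha:=\alpha_n\le a'$ and $\beta_n\le b'$. Write $x=x_n$, $e=\Phi(x_n,x_n,w_n)$ and $f=\Phi(x_n,y_n,u_n)$. Lemma 4.2 gives $s,s'\in S$ with

$$\|e-s\|\le k'\|x-s\|,\qquad\|f-s'\|\le k'\|z-s'\|,$$

where $z$ is whichever of $x_n,y_n$ is farther from $s'$. Thus $z=(1-\beta)x+\beta e$ with $\beta\in\{0,\beta_n\}$.

We encode these inequalities by complex numbers, an idea familiar from scaled relative graphs [17]. Embed the span of $x,e,f,s,s'$ in a Euclidean space $E$ of positive even dimension. For an orthogonal operator $U$ on $E$ with $U^*=-U$, put

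$$[\lambda]_U=(\operatorname{Re}\lambda)I+(\operatorname{Im}\lambda)U.$$

This operator multiplies all norms by $|\lambda|$. If $\|q\|\le k'\|p\|$, then $q=[\lambda]_Up$ for some such $U$ and some $|\lambda|\le k'$. Indeed, split $E$ into orthogonal planes, one of which contains $p$ and $q$, and let $U$ rotate each plane through a right angle.

Accordingly, $e-s=[\eta]_V(x-s)$ and $f-s'=L(z-s')$, where $L=[\lambda]_U$ and $|\eta|,|\lambda|\le k'$. Put $\nu=1-\beta+\beta\eta$ and $N=[\nu]_V$. Then $z-s=N(x-s)$, and

$$x_{n+1}=(1-\alpha)x+\alpha LNx+\alpha L(I-N)s+\alpha(I-L)s'. \tag{4.3}$$

Replacing $(\lambda,U)$ by $(\bar\lambda,-U)$ leaves $L$ unchanged, so we may assume $\operatorname{Im}\lambda\,\operatorname{Im}\nu\le0$. Then

$$\langle LNx,x\rangle=\operatorname{Re}\lambda\operatorname{Re}\nu\,\|x\|^2-\operatorname{Im}\lambda\operatorname{Im}\nu\,\langle Vx,Ux\rangle\le\operatorname{Re}(\lambda\nu)\|x\|^2.$$

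Together with $\|LNx\|=|\lambda\nu|\,\|x\|$, this gives

$$\|(1-\alpha)x+\alpha LNx\|\le|1-\alpha+\alpha\lambda\nu|\,\|x\|=(1-\alpha m)\|x\|,$$

where $m=m_\alpha(\lambda\nu)\ge m_{a'}(\lambda\nu)\ge1-k'$. By (4.2), the last two terms of (4.3) have total norm at most $\alpha mC'r$. Hence

$$\big(\|x_{n+1}\|-C'r\big)_+\le\big(1-(1-k')\alpha_n\big)\big(\|x_n\|-C'r\big)_+.$$

Lemma 4.1 yields $\limsup\|x_n\|\le C'r$. Letting $\delta\to0$ proves the upper bound.

For sharpness, identify a plane in $\mathcal H$ with $\mathbb C$ and start in that plane. Let $\lambda,\eta,\beta$ attain the maximum $C$ in (4.2). Take $\beta_n=\beta$. Take $\alpha_n=a$ if $a>0$, and $\alpha_n=1/(n+1)$ if $a=0$. For $|s|=|s'|=r$, we may select

$$s+\eta(x_n-s)\in F_S(x_n),\qquad s'+\lambda(y_n-s')\in F_S(y_n).$$

This gives

$$x_{n+1}=(1-\alpha_n+\alpha_n\lambda\nu)x_n+\alpha_n\lambda(1-\nu)s+\alpha_n(1-\lambda)s'.$$

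At each step, choose $s,s'$ so that the three terms point in the same direction. Then

$$|x_{n+1}|=\big(1-\alpha_nm_{\alpha_n}(\lambda\nu)\big)|x_n|+\alpha_nm_a(\lambda\nu)\,Cr.$$

Since $m_{\alpha_n}(\lambda\nu)\to m_a(\lambda\nu)>0$, Lemma 4.1 applied to $\big||x_n|-Cr\big|$ gives $|x_n|\to Cr$. □

**Proposition 4.1** (i) *We have $C(k,a,b)\le\frac{1+k}{1-k}$, with equality if $a=1$ or $b=1$.*

(ii) *With $a_*=\frac{2}{(1+k)(2-k)}$,*

$$C(k,a,0)=\begin{cases}\sqrt{\dfrac{1-a+ak^2}{(1-a)(1-k^2)}},&0\le a\le a_*,\\[2ex]\dfrac{a(1+k)}{2-a(1+k)},&a_*<a\le1.\end{cases}$$

*In particular, $C(k,0,0)=1/\sqrt{1-k^2}$.*

*Proof* (i) The numerator in (4.2) is at most $(1+k)(1+k\beta)$. The denominator is at least $1-k(1-\beta+\beta k)=(1-k)(1+k\beta)$. For equality, take $\lambda=-k$, together with $\nu=1$ if $a=1$ or $\nu=-k$ if $b=1$.

(ii) By continuity, we may assume $0<a<1$. Here $\nu=1$, and the quotient is $a|1-\lambda|/(1-t)$, where $t=|1-a+a\lambda|$. For each $C>0$, the function $a|1-\lambda|+Ct$ is convex in $\lambda$. So the maximum is attained on the circle $|\lambda|=k$.

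On this circle, $t$ ranges over $[\,|1-a-ak|,\,1-a+ak\,]$, and

$$t^2+a(1-a)|1-\lambda|^2=\tau:=1-a+ak^2.$$

The square of the quotient is therefore

$$\frac a{1-a}\cdot\frac{\tau-t^2}{(1-t)^2},$$

which increases for $t<\tau$ and decreases for $t>\tau$. The value $t=\tau$ lies in the range exactly when $a\le a_*$, and it gives the first formula. Otherwise the maximum occurs at $t=a+ak-1$, that is, at $\lambda=-k$, which gives the second. □

We can now say exactly when the assertion of [1, Theorem 4.1] about $\{x_n\}$ is valid.

**Theorem 4.3** *Let Assumption 2.1 hold, and fix $x_0$, $\{\alpha_n\}$ and $\{\beta_n\}$ as in Algorithm 1. The following are equivalent:*

(a) *$S$ consists of one point;*

(b) *$\{x_n\}$ converges for every choice of selections;*

(c) *there is $x^*$ such that $(x^*,w)\in\Sigma$ for every $w\in T(x^*)$.*

*In that case $S=\{x^*\}$, $x_n\to x^*$ and $d(w_n,W)\to0$.*

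*Proof* Suppose that $S=\{x^*\}$. Then $M=\{x^*\}$, and Theorem 4.1 gives (b). Theorem 3.1 with $y=x^*$ gives $W=T(x^*)$, which is (c). It also follows that $d(w_n,W)\le\zeta\|x_n-x^*\|\to0$.

If (c) holds, then $J=x^*$ on $T(x^*)$. Every $(x,w)\in\Sigma$ then satisfies

$$\|x-x^*\|\le\ell\,d(w,T(x^*))\le\ell\zeta\|x-x^*\|,$$

so (a) holds.

Finally, let $(x^*,w^*)\in\Sigma$ and $k'=k+\varepsilon\rho\zeta<1$. At any step, we may choose both selections so that (1.1) holds. By (2.2), this gives

$$\|x_{n+1}-x^*\|\le\big(1-(1-k')\alpha_n\big)\|x_n-x^*\|.$$

Thus, from any stage, a run can be steered arbitrarily close to any solution. If there are two solutions, alternating between them produces a run that does not converge. Hence (b) implies (a). □

**Remark 1** For convex-valued contractions, the implication (a)⇒(c) is the theorem of Saint Raymond [8], and we claim no novelty for that qualitative fact. Theorems 3.1 and 3.2 give it a sharp quantitative form.

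If $u\in F(y)$, Theorem 3.1 places a fixed point arbitrarily near the Apollonius ball whose diameter joins

$$y+\frac{u-y}{1+k}\quad\text{and}\quad y+\frac{u-y}{1-k}.$$

Where the results of [9, 10] apply to $F-I$, they give the larger ball whose diameter joins $y$ and $y+\frac{u-y}{1-k}$. That ball contains $y$, so it gives no information when $y$ is itself a fixed point.

**Remark 2** The direct repair of (1.1) is to add $\operatorname{diam}T(x^*)$ to its right-hand side. This bounds the limiting error by $\rho\operatorname{diam}T(x^*)/(1-k)$, which can be arbitrarily large even when the true error is zero. For example, take $A=g=h=I$, $\rho=1$, $K\equiv[0,\infty)$ and $T\equiv[1,N]$ in $\mathbb R$. Then $S=\{0\}$ for every $N\ge1$.

**Remark 3** With arbitrary selections, the predictor step can worsen the worst case. If $\alpha_n\to0$ and $\dim\mathcal H\ge2$, the optimal factor is $1/\sqrt{1-k^2}$ for $\beta_n=0$, but $(1+k)/(1-k)$ for $\beta_n=1$. Example 4.1 attains the latter value.

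## 5 Conclusion

Under the contraction condition $k<1$, every point of the graph of $T$ is linked to some solution of (2.1) by the estimate (1.1). The solution set therefore controls the Ishikawa-type algorithm even when its selections are arbitrary. We have identified the optimal convex attracting set for given $S$ and $k$ and, in dimension at least two, the optimal error factor for given bounds on the step sizes. Convergence for all selections holds precisely when the solution is unique.
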